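# Technical Note: Which Choice Models Hedge Uncertainty with Variety?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the multinomial logit model, the assortment with the best worst-case revenue is the union of the assortments that are optimal for the individual parameter values. More uncertainty therefore calls for more variety. We ask which other choice models behave in this way for all product revenues and all compact uncertainty sets. We settle the question for unconstrained assortments, at least three products, and smooth families of strictly regular models that are parameterized by their market shares. The answer is the class of Markov chain models in which a customer who misses her product either follows a fixed transition or draws a new first choice. Allowing negative restart weights gives exactly the families in which max-min always equals min-max, and exactly those in which randomizing the assortment never helps. Among additive random utility models with a continuous positive noise density and smooth choice probabilities, only logit has any of these properties.

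## 1. Introduction and Problem Formulation

A firm that is unsure of its customers' preferences can choose its assortment to maximize the worst-case revenue over a set of plausible parameter values. Rusmevichientong and Topaloglu (2009) solve this problem under the multinomial logit model. For any compact uncertainty set, the robust assortment is the union of the assortments that the firm would offer if it knew the parameter. A less informed firm should thus carry more products. They close by asking whether the analysis extends to richer models, such as nested logit.

Later work studies the robust problem one model at a time. Rusmevichientong and Topaloglu (2012) develop the logit analysis further and treat dynamic capacity allocation. The work closest to ours is Désir et al. (2024), which considers the Markov chain model of Blanchet et al. (2016). When the rows of the transition matrix vary independently, they prove that max-min equals min-max and that larger uncertainty sets give larger assortments. Wang et al. (2024) examine when a lottery over assortments improves the worst case under the logit, Markov chain and ranking-based models. Sturt (2025) describes robust assortments for ranking-based models fitted to past sales, and Lu et al. (2026) learn robust assortments from observational data.

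These papers start from a choice model and derive properties of the robust assortment. In this note, we go in the opposite direction. We take the conclusion of the logit theorem as given and find the models that satisfy it. To our knowledge, this converse has not been considered. Classical characterizations of logit, such as Yellott (1977), start from axioms on the choice probabilities, whereas ours starts from the decisions of the firm.

We use the following setup. The products are $N=\{1,\ldots,n\}$, the index $0$ stands for no purchase, and $S_0=S\cup\{0\}$ for $S\subseteq N$. Vectors are indexed by $N_0$ unless stated otherwise. We write $e_j$ for a unit vector, $\mathbf 1$ for the vector of ones, and $\mathcal P$ for the set of strictly positive probability vectors. A *revenue vector* $w$ has $w_0=0$ and $w_i>0$ for $i\in N$.

A *choice model* $\chi$ assigns to each assortment $S$ a probability vector $\chi(S)$ supported on $S_0$. It is *strictly regular* if $\chi(N)\in\mathcal P$ and
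$$\chi_j(S\setminus\{i\})>\chi_j(S)\qquad\text{for all } i\in S,\ j\in S_0\setminus\{i\}.$$
We consider a family of models $\phi(\cdot,v)$, where the parameter $v$ ranges over an open set $\Omega\subseteq\Re^n$.

**Assumption A.** *Each model in the family is strictly regular, each $\phi(S,\cdot)$ is continuously differentiable, and $v\mapsto\phi(N,v)$ is a diffeomorphism from $\Omega$ onto $\mathcal P$.*

The last condition says that the family fits any market shares $p=\phi(N,v)$, and does so in one way. No functional form is imposed on how customers substitute. Logit, nested logit and probit all qualify, with the mean utilities as the parameter.

Let $f(S,v)=w\cdot\phi(S,v)$ and $z(v)=\max_S f(S,v)$. For a nonempty compact set $\mathcal V\subseteq\Omega$, the firm solves
$$(\text{Robust Assortment})\qquad Z^*(\mathcal V)=\max_{S\subseteq N}\ \min_{v\in\mathcal V} f(S,v).$$
We let $S^*(\mathcal V)$ be an optimal assortment of largest cardinality, and write $S^*_v$ for $S^*(\{v\})$.

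The families in our answer are built from a matrix $Q=(q_{ij})_{i\in N,\,j\in N_0}$ with rows $q_i$. Put $r_i=1-\mathbf 1\cdot q_i$. We call $Q$ *admissible* if $Q\ge0$, $q_{ii}=0$, and $q_{ij}+r_ip_j>0$ for all $j\ne i$ and $p\in\mathcal P$. These positive numbers sum over $j\neq i$ to $1-r_ip_i$, so
$$\pi_{ij}(p)=\frac{q_{ij}+r_i\,p_j}{1-r_i\,p_i}\quad(j\neq i),\qquad \pi_{ii}(p)=0 \tag{1}$$
are transition probabilities. Let $\psi(S,p)$ be the distribution of the first state in $S_0$ visited by the Markov chain with initial distribution $p$ and transitions $\pi(p)$. All transitions between distinct states out of $N$ are possible, so $\psi$ satisfies Assumption A.

We call $\phi$ a *signed restart family* if $\phi(S,v)=\psi(S,\phi(N,v))$ for some admissible $Q$ and all $S$ and $v$. It is a *restart family* if, in addition, every $r_i\ge0$.

In a restart family, a customer draws her first choice from $p$. If she wants product $i$ and it is missing, then she moves to $j$ with the fixed probability $q_{ij}$, and she draws again from $p$ with probability $r_i$. Taking $Q=0$ gives logit. Taking $r=0$ gives a Markov chain with known transitions and unknown arrivals. If only column $0$ of $Q$ is nonzero, then we get the general attraction model of Gallego et al. (2015) with fixed ratios of shadow to direct attractions. Our main result is that restart families are the only ones in which the logit theorem holds.

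**Theorem 1.1** (Variety as a Hedge)**.** *Let $n\ge3$ and let Assumption A hold. The following statements are equivalent.*

*(a) For every revenue vector and every compact $\mathcal V$, we have $S^*(\mathcal V)=\cup_{v\in\mathcal V}S^*_v$.*

*(b) There is $\delta>0$ such that, for every revenue vector and every line segment $\mathcal V\subseteq\Omega$ of length at most $\delta$, we have $S^*_v\subseteq S^*(\mathcal V)$ for all $v\in\mathcal V$.*

*(c) The family is a restart family.*

Statement (b) only asks that a small, convex uncertainty never remove a product. This already determines the choice probabilities of all $2^n$ assortments, at all parameter values, up to $n^2$ constants.

The logit solution has two further features. It is optimal for a single worst-case parameter, and no lottery improves on it. The next theorem shows that these features are equivalent to each other and hold in a larger class. The worst-case revenue of a lottery is the minimum over $\mathcal V$ of its expected revenue.

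**Theorem 1.2** (Duality and Randomization)**.** *Let $n\ge3$ and let Assumption A hold. The following statements are equivalent.*

*(a) For every revenue vector and every compact $\mathcal V$, we have $Z^*(\mathcal V)=\min_{v\in\mathcal V}z(v)$.*

*(b) There is $\delta>0$ such that, for every revenue vector and every line segment $\mathcal V\subseteq\Omega$ of length at most $\delta$, no lottery over assortments has worst-case revenue above $Z^*(\mathcal V)$.*

*(c) The family is a signed restart family.*

*In this case, $S^*(\mathcal V)=S^*_{v^*}$ for every minimizer $v^*$ of $z$ over $\mathcal V$. If every $r_i\le0$, then $S^*(\mathcal V)=\cap_{v\in\mathcal V}S^*_v$.*

Thus, duality does not imply variety. With negative restart weights, the robust problem retains its saddle point, but the union becomes an intersection and uncertainty removes products.

The main contribution of both theorems is necessity. Sufficiency for $r\ge0$ is close to Désir et al. (2024), because a restart can be encoded as a visit to an extra state that is never offered and whose row is uncertain. We give a direct proof that also covers negative weights.

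In an *additive random utility model*, the customer chooses the $j\in S_0$ that maximizes $v_j+\varepsilon_j$. Here $v_0=0$, the parameter $v$ ranges over $\Re^n$, and $\varepsilon$ has a fixed joint distribution that may be correlated and asymmetric.

**Corollary 1.3** (Only Logit)**.** *Let $n\ge3$. Consider an additive random utility model in which $\varepsilon$ has a continuous, everywhere positive density and the choice probabilities are continuously differentiable in $v$. Each of statements (a) and (b) in Theorems 1.1 and 1.2 holds if and only if there are positive constants $\mu,c_1,\ldots,c_n$ with*
$$\phi_j(S,v)=\frac{c_je^{\mu v_j}}{1+\sum_{k\in S}c_ke^{\mu v_k}}\qquad\text{for all } j\in S\subseteq N.$$

In particular, the logit theorem extends neither to probit nor to any nested logit model that is not already logit. Section 4 shows that the resulting loss can be unbounded, and that Theorem 1.1 fails for $n=2$. The appendix shows that adding even one strictly regular model to a signed restart family destroys both the variety and the duality properties.

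## 2. Proofs of Theorems 1.1 and 1.2

We use six lemmas. The first two concern the chain (1) and give sufficiency. The other four give necessity. For an admissible $Q$, let $a_i=e_i-q_i$, so that $\mathbf 1\cdot a_i=r_i$, and let $B_A=(q_{ij})_{i,j\in N\setminus A}$.

**Lemma 2.1** (Flow Balance)**.** *For all $A\subseteq N$ and $p\in\mathcal P$, there are numbers $\kappa$ and $y_i>0$ such that*
$$\psi(A,p)=\kappa\,p-\sum_{i\in N\setminus A}y_i\,a_i. \tag{2}$$
*If $A\ne\varnothing$, then the row sums of $B_A$ are less than one and $\kappa>0$.*

*Proof.* Let $m_i>0$ be the expected number of visits to $i\in N\setminus A$ before absorption. Conservation of flow gives $\psi(A,p)=p+\sum_{i\in N\setminus A} m_i(\pi_i(p)-e_i)$. By (1), we have $\pi_i(p)-e_i=(r_ip-a_i)/(1-r_ip_i)$. So (2) holds with $y_i=m_i/(1-r_ip_i)$ and $\kappa=1+\sum_i r_iy_i$.

Let $A\neq\varnothing$. Row $i$ of $B_A$ sums to $1-(r_i+q_{i0})-\sum_{j\in A}q_{ij}$. If $r_i\ge0$, then $r_i+q_{i0}>0$ by admissibility. If $r_i<0$, then admissibility gives $r_i+q_{i0}\ge0$, by letting $p_0\to1$, and it gives $q_{ij}>0$ for $j\in A$. In both cases the row sum is less than one, so $(I-B_A)^{-1}$ exists and is nonnegative.

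For $A=N$ we have $\kappa=1$. Otherwise, the coordinates of (2) in $N\setminus A$ give $y=\kappa\,(I-B_A^\top)^{-1}p_{N\setminus A}$, and $y>0$ forces $\kappa>0$. □

For $A\ne\varnothing$, the vectors $\{a_i:i\in N\setminus A\}$ and $\{e_j:j\in A_0\}$ therefore form a basis. Let $M_A$ be the projection onto the span of the second group along the span of the first. By (2),
$$\psi(A,p)=\frac{M_A\,p}{\mathbf 1\cdot M_A\,p},\qquad M_A\,p\ge0,\qquad \mathbf 1\cdot M_A\,p>0. \tag{3}$$

The next lemma compares the optimal assortments at two parameter values. The vector $g$ in its proof is the optimal stopping value function familiar from Feldman and Topaloglu (2017).

**Lemma 2.2** (Comparing Two Parameters)**.** *Consider the family $\psi$ for an admissible $Q$, and let $p,p'\in\mathcal P$.*

*(a) $S^*_p$ contains every assortment that is optimal at $p$.*

*(b) If $z(p')\ge z(p)$, then $f(S^*_p,p')\ge z(p)$.*

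*(c) If $r_i\,(z(p')-z(p))\ge0$ for all $i$, then $S^*_{p'}\subseteq S^*_p$.*

*Proof.* Let $t=z(p)>0$ and $S=S^*_p\neq\varnothing$. Since $I-B_S$ is invertible, there is a unique $g$ with $g_j=w_j$ for $j\in S_0$ and $g_i=q_i\cdot g+r_it$ for $i\in N\setminus S$. Put
$$\sigma_i=(g-t\mathbf 1)\cdot a_i=g_i-q_i\cdot g-r_it,$$
which vanishes for $i\notin S$. Taking the inner product of (2) with $g-t\mathbf 1$ gives, for every assortment $A$ and every $\tilde p\in\mathcal P$,
$$f(A,\tilde p)-t=\kappa\,(g\cdot\tilde p-t)-\sum_{i\in S\setminus A}y_i\,\sigma_i-\sum_{j\in A\setminus S}\psi_j(A,\tilde p)\,(g_j-w_j), \tag{4}$$
where $\kappa$ and $y$ depend on $(A,\tilde p)$.

First take $\tilde p=p$. The choice $A=S$ gives $g\cdot p=t$. The choice $A=S\setminus\{i\}$ then gives $\sigma_i\ge0$ for $i\in S$. The choice $A=S\cup\{j\}$ gives $g_j>w_j$ for $j\in N\setminus S$, because $S$ has the largest cardinality among optimal assortments. So both sums in (4) are nonnegative, and the second is positive unless $A\subseteq S$. This proves (a).

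For (b), apply (4) with $\tilde p=p'$ and $A=S^*_{p'}$. The left side is nonnegative and $\kappa>0$, so $g\cdot p'\ge t$. Applying (4) with $A=S$ now gives $f(S,p')\ge t$.

For (c), let $t'$ and $g'$ be the corresponding quantities at $p'$, and let $d=g'-g$. On $S_0$ we have $g'\ge w=g$, so $d\ge0$ there. For $i\in N\setminus S$,
$$d_i\ \ge\ q_i\cdot d+r_i(t'-t)\ \ge\ \sum_{j\in N\setminus S}q_{ij}\,d_j .$$
Since $(I-B_S)^{-1}\ge0$, we get $d\ge0$ everywhere. Thus $i\in N\setminus S$ implies $g_i'\ge g_i>w_i$, and so $i\notin S^*_{p'}$. □

We turn to necessity. The idea is to choose revenues under which the firm's only real decision is whether to offer one given product. In the next two lemmas, $T$ is a nonempty assortment, $i\in N\setminus T$, and $S=T\cup\{i\}$.

**Lemma 2.3** (Two Contenders)**.** *Let $\chi$ be strictly regular and $\alpha\in(0,1)$. Assign revenue $1$ to the products in $T$, revenue $\alpha$ to product $i$, and revenue $0$ to the rest. Then every $A\notin\{S,T\}$ earns strictly less than $S$ if $i\in A$, and strictly less than $T$ if $i\notin A$.*

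*Proof.* Replacing $A$ by $A\cap S$ does not lower the revenue. It raises the revenue strictly if $A\not\subseteq S$ and $A\cap S\neq\varnothing$. If $i\in A\subseteq S$, then the revenue is $1-\chi_0(A)-(1-\alpha)\chi_i(A)$. If $A\subseteq T$, then it is $1-\chi_0(A)$. By strict regularity, both expressions are strictly increasing in $A$. □

Define the *diversion vector* $\rho=\rho(v)$ by
$$\phi(T,v)=\phi(S,v)+\phi_i(S,v)\,(\rho-e_i).$$
It is a probability vector with support $T_0$, and it records where the demand for $i$ goes when $i$ is removed from $S$. We have
$$f(S,v)-f(T,v)=\phi_i(S,v)\,(w_i-w\cdot\rho),$$
where $w\cdot\rho$ depends only on $w_T$.

Call a revenue vector a *tie vector* for $(T,i,v)$ if the optimal assortments at $v$ are exactly $S$ and $T$. Apply Lemma 2.3 with $\alpha=1-\rho_0$. Its strict inequalities survive small perturbations. Hence we obtain a tie vector by taking any $w_T$ near $(1,\ldots,1)$, setting $w_i=w\cdot\rho$, and giving small positive revenues to the remaining products. In particular, the restrictions $w_T$ of tie vectors contain an open set. This yields the following fact.

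> (∗) A vector that is supported on $T_0$, sums to zero, and is orthogonal to all tie vectors must be zero.

We write $D_u$ for the derivative with respect to the parameter in direction $u$.

**Lemma 2.4** (Aligned Derivatives)**.** *Suppose that statement (b) of either theorem holds, and let $w$ be a tie vector for $(T,i,v)$. If $f(S,\cdot)$ has a nonzero gradient at $v$, then*
$$D_uf(S,v)=0\ \Longrightarrow\ D_uf(T,v)=0. \tag{5}$$
*Under Theorem 1.1(b), we also have $D_uf(T,v)\le D_uf(S,v)$ whenever $D_uf(S,v)<0$.*

*Proof.* Let $t=z(v)$, $d_S=D_uf(S,v)$ and $d_T=D_uf(T,v)$, and suppose that $d_S<0$. On short segments containing $v$, the worst-case revenues of $S$ and $T$ are close to $t$. Those of all other assortments are below $t$ by a fixed margin, so we may ignore them.

*Case 1.* Suppose that Theorem 1.1(b) holds. On the segment from $v$ to $v+su$, the worst-case revenue of $S$ is $t+sd_S+o(s)$, and that of $T$ is $t+s\min\{d_T,0\}+o(s)$. If $d_T>d_S$, then $T$ is the unique robust assortment for small $s>0$. This is impossible because $S^*_v=S$. Hence $d_T\le d_S$.

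*Case 2.* Suppose that Theorem 1.2(b) holds and $d_T>0$. On the segment from $v-su$ to $v+su$, neither assortment guarantees more than $t-s\min\{-d_S,d_T\}+o(s)$. Offer $S$ with probability $d_T/(d_T-d_S)$, and offer $T$ otherwise. The expected revenue of this lottery has derivative zero along the segment at $v$, so it guarantees $t-o(s)$. This is a contradiction. Hence $d_T\le0$.

In both cases, $d_S<0$ implies $d_T\le0$. Now choose $u'$ with $D_{u'}f(S,v)<0$. If $D_uf(S,v)=0$, then applying this implication to $u'+\lambda u$ gives $D_{u'}f(T,v)+\lambda D_uf(T,v)\le0$ for every real $\lambda$. This proves (5). □

The conclusions of Lemma 2.4 are unchanged by a diffeomorphism of the parameter. In the next two lemmas we therefore use the shares as the parameter, so that $\phi(N,p)=p$. The first of them is where $n\geq3$ enters.

**Lemma 2.5** (Removing One Product)**.** *Suppose that statement (b) of either theorem holds. There is an admissible $Q$ such that $\phi(N\setminus\{i\},p)=\psi(N\setminus\{i\},p)$ for all $i$ and $p$. Under Theorem 1.1(b), every $r_i\ge0$.*

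*Proof.* Fix $i$, take $T=N\setminus\{i\}$ and $S=N$, and let $\rho(p)$ be the diversion vector. It is continuously differentiable. Let $w$ be a tie vector at $p$, so that $w\cdot\rho(p)=w_i$. We have $f(N,p)=w\cdot p$ and $f(T,p)=w\cdot p+p_i\,(w\cdot\rho(p)-w_i)$. For every $u$ with $\mathbf 1\cdot u=0$, it follows that
$$D_uf(N,p)=w\cdot u,\qquad D_uf(T,p)=w\cdot u+p_i\,w\cdot D_u\rho. \tag{6}$$
The gradient of $f(N,\cdot)$ is nonzero because $w_0=0<w_1$. By (5),
$$w\cdot u=0\ \Longrightarrow\ w\cdot D_u\rho=0. \tag{7}$$

*Step 1: $\rho$ is constant in the direction of diversion.* The direction $u=\rho(p)-e_i$ is orthogonal to every tie vector at $p$. By (7) and (∗), we get $D_u\rho=0$. So $\rho$ is constant along the integral curves of the vector field $\rho-e_i$, and these curves are straight lines. The line $p+s(\rho(p)-e_i)$ stays in $\mathcal P$ for $0\le s<p_i$. Therefore
$$\rho\big(p+s(\rho(p)-e_i)\big)=\rho(p)\qquad\text{for } 0\le s<p_i. \tag{8}$$

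*Step 2: $\rho$ is affine on each slice $\{p\in\mathcal P:p_i=c\}$.* Use $p_T$ as coordinates on the slice, and let $J$ be the Jacobian of $\rho_T$ with respect to $p_T$ at a given point. By (7), $w_T\cdot u_T=0$ implies $w_T\cdot Ju_T=0$. So $w_T$ is an eigenvector of $J^\top$ for every tie vector $w$. A matrix with an open set of eigenvectors is a multiple of the identity. Thus $J=\beta(p)I$.

It follows that, on any small box in the slice and for each $j\in T$, the function $\rho_j$ depends only on $p_j$. Then $\beta=\partial\rho_j/\partial p_j$ also depends only on $p_j$. Since $|T|=n-1\ge2$, this is true for two different indices $j$, so $\beta$ is locally constant. The slice is connected, and the coordinates of $\rho$ sum to one. Hence
$$\rho(p)=\beta_c\,(p-ce_i)+b_c\qquad\text{whenever } p_i=c, \tag{9}$$
for a scalar $\beta_c$ and a vector $b_c$ supported on $T_0$.

*Step 3: joining the slices.* On the slice, $p_j$ ranges over $(0,1-c)$ while $\rho_j$ stays in $(0,1)$. So $|\beta_c|\le1/(1-c)$, and $(\beta_c,b_c)$ stays bounded as $c\downarrow0$. Let $(r_i,q_i)$ be its limit along some sequence $c\downarrow0$. For any $p$ and any $c<p_i$, equations (8) and (9) give
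$$\rho(p)=\beta_c\big(p-p_ie_i+(p_i-c)\,\rho(p)\big)+b_c .$$
Passing to the limit,
$$(1-r_ip_i)\,\rho(p)=q_i+r_i\,(p-p_ie_i). \tag{10}$$
We have $q_{ii}=0$, and summing the coordinates of (10) gives $r_i=1-\mathbf 1\cdot q_i$. Since $|r_i|\le1$ and $\rho$ is positive on $T_0$, we have $q_{ij}+r_ip_j>0$ for all $j\ne i$ and all $p$. Letting $p_j\to0$ gives $q_{ij}\ge0$. So the rows $q_i$ form an admissible matrix. Equation (10) says that $\rho(p)=\pi_i(p)$, which gives $\phi(T,p)=\psi(T,p)$.

Finally, take $u=e_0-e_j$ with $j\in T$. By (6) and (10), $D_uf(N,p)=-w_j$ and $D_uf(T,p)=-w_j/(1-r_ip_i)$. Under Theorem 1.1(b), Lemma 2.4 says that the second number is at most the first. This forces $r_i\ge0$. □

The last lemma shows that the response to removing one product determines the whole family.

**Lemma 2.6** (Removing Several Products)**.** *In the setting of Lemma 2.5, we have $\phi(T,p)=\psi(T,p)$ for all $T\subseteq N$ and $p\in\mathcal P$.*

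*Proof.* We use downward induction on $|T|$. The claim holds for $|T|\ge n-1$, and it is trivial for $T=\varnothing$. Let $1\le|T|\le n-2$, and suppose that it holds for all larger assortments.

Extend each $\phi(A,\cdot)$ to all strictly positive vectors $x$ by setting $\phi(A,x)=\phi(A,x/(\mathbf 1\cdot x))$. Derivatives in the radial direction vanish, so (5) holds at every such $x$ and in every direction.

Fix $k\in N\setminus T$. Choose another product $i\in N\setminus T$, and let $S=T\cup\{i\}$. By the induction hypothesis and (3), $\phi(S,x)=M_Sx/(\mathbf 1\cdot M_Sx)$. For $j\in S$, this gives
$$D_{e_j-e_0}f(S,x)=\frac{w_j}{\mathbf 1\cdot M_Sx}>0, \tag{11}$$
so the gradient of $f(S,\cdot)$ is nonzero. Since $k\notin S$, we have $M_Sa_k=0$, and so $D_{a_k}f(S,x)=0$ for every revenue vector. By (5), $w\cdot D_{a_k}\phi(T,x)=0$ for every tie vector $w$. By (∗), we conclude that $D_{a_k}\phi(T,x)=0$. This holds for every $k\in N\setminus T$ and every $x$.

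Now fix $p$, and let $x(s)=(1-s)\,p+s\,M_T\,p$. This vector is strictly positive for $0\le s<1$, and its direction of motion lies in the span of $\{a_k:k\in N\setminus T\}$. Hence $\phi(T,x(s))=\phi(T,p)$. By regularity, for each $j\in T_0$,
$$\phi_j(T,p)=\phi_j(T,x(s))\ \ge\ \phi_j(N,x(s))=\frac{x_j(s)}{\mathbf 1\cdot x(s)} .$$
As $s\uparrow1$, the right side tends to $\psi_j(T,p)$ by (3). Both $\phi(T,p)$ and $\psi(T,p)$ are probability vectors on $T_0$, so they are equal. □

We can now prove the two theorems together.

*Proof of Theorems 1.1 and 1.2.* In Theorem 1.1, (a) clearly implies (b). In Theorem 1.2, (a) implies (b) because no lottery earns more than $z(v)$ at $v$. In both theorems, (b) implies (c) by Lemmas 2.5 and 2.6.

Suppose that the family is a signed restart family, and let $v^*$ minimize $z$ over $\mathcal V$. By Lemma 2.2(b), the assortment $S^*_{v^*}$ earns at least $z(v^*)$ throughout $\mathcal V$. No assortment earns more at $v^*$. Hence $Z^*(\mathcal V)=z(v^*)$, which is Theorem 1.2(a).

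Every robust optimal assortment must then be optimal at $v^*$, so it is contained in $S^*_{v^*}$ by Lemma 2.2(a). Thus $S^*(\mathcal V)=S^*_{v^*}$. If $r\ge0$, then Lemma 2.2(c) gives $S^*_v\subseteq S^*_{v^*}$ for all $v\in\mathcal V$, which proves Theorem 1.1(a). If $r\le0$, then it gives $S^*_{v^*}\subseteq S^*_v$ for all $v\in\mathcal V$, which proves the intersection formula. □

## 3. Proof of Corollary 1.3

We first verify Assumption A by a standard argument; see Hofbauer and Sandholm (2002). Strict regularity follows from the positivity of the density. The function
$$\Gamma(v)=\mathbb E\big[\max_{j\in N_0}(v_j+\varepsilon_j)-\max_{j\in N_0}\varepsilon_j\big]$$
is finite and convex, and its gradient is $(\phi_j(N,v))_{j\in N}$.

Raising $v_k$ by a small $s$ moves customers from any $j\ne k$ to $k$ on a bounded set of noise vectors whose volume is of order $s$. The density is bounded below on this set, so $\partial\phi_j(N,v)/\partial v_k<0$, including for $j=0$. The Hessian of $\Gamma$ is therefore strictly diagonally dominant with a positive diagonal, and hence positive definite.

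For $p\in\mathcal P$ and $v\neq0$, we have $\lim_{s\to\infty}\Gamma(sv)/s=\max_{j\in N_0}v_j>p\cdot v$. So $\Gamma(v)-p\cdot v$ has a unique minimizer. This shows that $v\mapsto\phi(N,v)$ is a diffeomorphism onto $\mathcal P$.

Suppose that one of the four statements holds. Then the family is a signed restart family, so for $i\in N$ and $j\in N_0\setminus\{i\}$,
$$\phi_j(N\setminus\{i\},v)=p_j+p_i\,\frac{q_{ij}+r_ip_j}{1-r_ip_i},\qquad\text{where } p=\phi(N,v).$$
Send $v_j$ to $-\infty$. If $j=0$, then instead raise the mean utilities of all products by a common amount that tends to $+\infty$. The left side and $p_j$ tend to zero, while $p_i$ does not decrease. Hence $q_{ij}=0$. So $Q=0$, and $\phi_j(S,v)=p_j/\sum_{k\in S_0}p_k$ for $j\in S_0$.

It follows that $p_j/p_0=\phi_j(\{j\},v)/\phi_0(\{j\},v)$ is a function $G_j(v_j)$ of $v_j$ alone. The symmetry of the Hessian of $\Gamma$ gives $G_jG_k'=G_kG_j'$ for $j\ne k$. Since $v_j$ and $v_k$ vary independently, all the ratios $G_j'/G_j$ equal one constant $\mu$. It is positive because the cross derivatives are negative. Thus $G_j(v_j)=c_je^{\mu v_j}$.

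Conversely, this logit family is the restart family with $Q=0$, so all four statements hold. □

## 4. Numerical Examples

We give three examples, each of which can be checked by hand.

### 4.1 Uncertainty Can Remove Products

Let $n=3$ and $q_{ij}=1/2$ for all $j\ne i$. Then $r_i=-1/2$ and $\pi_{ij}(p)=(1-p_j)/(2+p_i)$, so a disappointed customer leans toward the less popular alternatives. Let the product revenues be $(10,10,7)$. By Lemma 2.3, only the two assortments in Table 1 matter.

| $(p_0,p_1,p_2,p_3)$ | $f(\{1,2\},p)$ | $f(\{1,2,3\},p)$ |
|---|---|---|
| $(0.2,\,0.2,\,0.2,\,0.4)$ | $20/3$ | $6.8$ |
| $(0.4,\,0.1,\,0.1,\,0.4)$ | $5$ | $4.8$ |

Table 1: Expected revenues in a family with negative restart weights.

A firm that knows the first share vector offers all three products. Both revenues are affine on the segment between the two share vectors, because $p_3$ is constant there. A firm that only knows this segment therefore drops product 3.

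### 4.2 The Loss under Nested Logit Is Unbounded

Place two products in one nest with dissimilarity parameter $\gamma\in(0,1)$. With preference weights $v_j$ and $V=\sum_{j\in S}v_j$, product $j\in S$ is chosen with probability $(v_j/V)\,V^\gamma/(1+V^\gamma)$. Let the revenues be $(H,1)$ with $H\ge2$, and put $\eta=H^{-1/\gamma}$. At $v=(\eta,H\eta)$, either assortment containing product 2 earns at most
$$2(H\eta)^\gamma=2H^{\gamma-1}.$$

First let $\mathcal V=\{\eta\}\times[H\eta,\,1/\eta]$. The assortment $\{1\}$ earns $H/(H+1)$ throughout $\mathcal V$. At $v=(\eta,1/\eta)$, the assortment $\{2\}$ also earns $H/(H+1)$, and $\{1,2\}$ earns more. The union of the optimal assortments is thus $\{1,2\}$, but it guarantees at most $2H^{\gamma-1}$. As $H\to\infty$, the union rule obtains a vanishing fraction of $Z^*(\mathcal V)$.

Next let $\mathcal V$ be the segment from $(\eta,H\eta)$ to $(\eta^2,1/\eta)$. At the second endpoint, $\{1\}$ earns at most $1/H$, so $Z^*(\mathcal V)\le2H^{\gamma-1}$. On the first half of the segment, $v_1\ge\eta/2$ and $\{1\}$ earns at least $1/3$. On the second half, $v_2\ge1$ and $\{2\}$ earns at least $1/2$. So $\min_{v\in\mathcal V}z(v)\ge1/3$, and a fair coin between $\{1\}$ and $\{2\}$ guarantees $1/6$. For every fixed $\gamma<1$, both quantities exceed $Z^*(\mathcal V)$ by an unbounded factor as $H$ grows.

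### 4.3 Two Products Are Not Enough

Let $n=2$ and $h(x)=(1+x^2)/3$. For $\{i,j\}=\{1,2\}$, define $\phi_j(\{j\},p)$ as the unique root in $(0,1)$ of $x=p_j+p_ih(x)$, and let $\phi(N,p)=p$. This family satisfies Assumption A. It is not a signed restart family. Indeed, (1) gives $\pi_i(p)=q_i+r_i\,\psi(N\setminus\{i\},p)$, which would make $h$ affine.

Nevertheless, the union formula holds. By symmetry, take $w_1\ge w_2$, so that $\{1,2\}$ always beats $\{2\}$. With $x=\phi_1(\{1\},p)$, we have
$$f(\{1\},p)=w_1x,\qquad f(\{1,2\},p)=w_1x+p_2\,(w_2-w_1h(x)).$$
Let $x^*$ be the minimum of $x$ over $\mathcal V$. If $w_2<w_1h(x^*)$, then $\{1\}$ is uniquely optimal throughout $\mathcal V$. Otherwise, $\{1,2\}$ is optimal at the minimizer. Since $0\le h'\le1$, we then have
$$f(\{1,2\},p)\ \ge\ w_1\big[x-p_2\,(h(x)-h(x^*))\big]\ \ge\ w_1x^*$$
on $\mathcal V$, and so $S^*(\mathcal V)=\{1,2\}$.

## 5. Conclusions

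For three or more products and under Assumption A, we identified all families in which uncertainty always calls for more variety, and all families in which the robust problem always has a saddle point. Among the additive random utility models of Corollary 1.3, both properties belong to logit alone. Our results concern unconstrained assortments and require the properties to hold for all revenue vectors. A natural next question is whether a family with a uniformly small duality gap must be close to a signed restart family.

## References

Blanchet, J., G. Gallego, and V. Goyal. 2016. A Markov chain approximation to choice modeling. *Operations Research* 64 (4): 886–905.

Désir, A., V. Goyal, B. Jiang, T. Xie, and J. Zhang. 2024. Robust assortment optimization under the Markov chain choice model. *Operations Research* 72 (4): 1595–1614.

Feldman, J. B., and H. Topaloglu. 2017. Revenue management under the Markov chain choice model. *Operations Research* 65 (5): 1322–1342.

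Gallego, G., R. Ratliff, and S. Shebalov. 2015. A general attraction model and sales-based linear program for network revenue management under customer choice. *Operations Research* 63 (1): 212–232.

Hofbauer, J., and W. H. Sandholm. 2002. On the global convergence of stochastic fictitious play. *Econometrica* 70 (6): 2265–2294.

Lu, M., Y. Han, H. Zhong, Z. Zhou, and J. Blanchet. 2026. Robust assortment optimization from observational data. arXiv:2602.10696.

Rusmevichientong, P., and H. Topaloglu. 2009. Technical note: Robust logit assortments. Working paper, Cornell University.

Rusmevichientong, P., and H. Topaloglu. 2012. Robust assortment optimization in revenue management under the multinomial logit choice model. *Operations Research* 60 (4): 865–882.

Sturt, B. 2025. The value of robust assortment optimization under ranking-based choice models. *Management Science*. arXiv:2112.05010.

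Wang, Z., H. Peura, and W. Wiesemann. 2024. Randomized assortment optimization. *Operations Research* 72 (5): 2042–2060.

Yellott, J. I. 1977. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *Journal of Mathematical Psychology* 15 (2): 109–144.

## A. Appendix: Restart Families Cannot Be Enlarged

Assumption A allows one model for each vector of market shares. The following result shows that adding further strictly regular models to a signed restart family does not produce new examples. In particular, it applies to the logit family.

**Proposition A.1** (Maximality)**.** *Let $Q$ be admissible, and let $\chi$ be a strictly regular model that is not of the form $\psi(\cdot,p)$. There are a revenue vector and a $p\in\mathcal P$ with the following properties for the uncertainty set $\{\chi,\psi(\cdot,p)\}$. The robust assortment omits a product from the unique optimal assortment of one of the two models, and some lottery guarantees strictly more than every assortment.*

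*Proof.* Let $p^0=\chi(N)$, and let $T$ be a maximal assortment with $\chi(T)\ne\psi(T,p^0)$. Then $T\ne N$ and $T\neq\varnothing$. Choose $i\in N\setminus T$ and let $S=T\cup\{i\}$. Since $\chi(S)=\psi(S,p^0)$, the two models have different diversion vectors $\rho$ and $\rho'$ for removing $i$ from $S$.

Apply Lemma 2.3 to both models, for all $\alpha$ in the closed interval between $1-\rho_0$ and $1-\rho_0'$. By compactness, its conclusion persists for all revenue vectors near this set of vectors and all $p$ near $p^0$. We stay in these neighborhoods, so only $S$ and $T$ need to be compared.

Choose $w_T$ near $(1,\ldots,1)$ with $w\cdot\rho\neq w\cdot\rho'$, and give small positive revenues to the products outside $S$. Call the model with the smaller of these two thresholds model 1, and set $w_i$ equal to its threshold. With subscripts indicating the model,
$$f_1(T)=f_1(S)=f_2(S)<f_2(T).$$
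Move $p^0$ slightly in the direction $\pm(e_j-e_0)$ for some $j\in T$, keeping $w_i$ at the threshold of model 1. By (3), this changes the revenue of $S$ under $\psi$ in whichever direction we choose, regardless of $w_i$. We can therefore arrange that $f_2(S)<f_1(S)=f_1(T)<f_2(T)$. Raising $w_i$ slightly then gives
$$f_2(S)<f_1(T)<\min\{f_1(S),f_2(T)\}.$$
Thus $S$ is uniquely optimal in model 1, while $T$ is the unique robust assortment and guarantees $f_1(T)$. Offering $S$ with a small positive probability, and $T$ otherwise, earns more than $f_1(T)$ in both models. □
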